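\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title[TNNMG with Nested Iteration]{Mesh-Independent Convergence of Truncated
Nonsmooth Newton Multigrid with Nested Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Truncated Nonsmooth Newton Multigrid (TNNMG) method is observed to converge
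like linear multigrid when it is started by nested iteration. We prove this for
obstacle problems with a regular free boundary in two and three dimensions.
With a sufficiently large fixed number of damped Gau\ss--Seidel sweeps and one
W-cycle per step, every step on every level reduces the energy error by a
mesh-independent factor. One step per level gives discretization accuracy at
linear cost. Neither a discrete maximum principle nor discrete strict
complementarity is needed. An example with polynomial data shows that the result
fails without the regularity assumption, whatever linear solver is used.
\end{abstract}

\maketitle

\section{Introduction}

Finite element discretizations of the obstacle problem lead to the minimization of
\[
 \frac12\int_\Omega|\nabla v|^2-\int_\Omega fv+\sum_p\chi_{[\psi(p),\infty)}(v(p)),
\]
where $p$ runs through the nodes of a mesh of size $h$ and $\chi$ denotes the
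indicator functional. This is the basic example of a block-separable nonsmooth
problem, and the one for which the TNNMG method was designed~\cite{GK}. The method
alternates between projected Gau\ss--Seidel sweeps and a linear multigrid cycle on
the currently inactive nodes. Gr\"aser and Sander~\cite{GS} proved that it
converges from every initial iterate, for a large class of functionals. Their
theorem gives no rate, and it uses nothing about the multigrid correction except
that it does not increase the energy.

The reason for using the method is an experimental one: if the initial iterate comes
from the next coarser mesh, the rates are those of linear multigrid~\cite{GK,GS}.
Similar observations have been made for other nested schemes since the work of Brandt
and Cryer~\cite{BC}; see~\cite{BF} and~\cite[Table~1]{PH} for recent ones.

The existing theory does not explain them. Asymptotic rates~\cite{Ko} apply
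only after the discrete active set has been identified, and say nothing about how
long this takes. Global rates for monotone multigrid and constraint decomposition
deteriorate under refinement, logarithmically in two and algebraically in three
dimensions~\cite{Ba,Tai}. Their sharp mesh dependence was recently determined by
Park~\cite{Pa}. Active set methods started from a poor guess release nodes layer by
layer, so that their iteration counts double with each refinement~\cite{PH}.
Cascadic methods~\cite{BBS} aim at discretization accuracy and not at a rate on a
fixed mesh. Outside of multigrid, a randomized algorithm for graph
Laplacians~\cite{CPW} needs $O(n\log^8n)$ operations per digit on sparse graphs
with $n$ vertices.

In this paper we prove mesh-independent convergence of TNNMG with nested iteration.
Apart from convexity of the domain, the essential assumption is that the free
boundary of the \emph{continuous} problem is regular. The rate holds from the first
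step on, and one step per level reaches discretization accuracy in $O(n)$ operations.
To our knowledge this is the first result of this kind for a multigrid method based
on truncation or active sets. We also show that smooth data are not enough. For each
$\gamma<1$ there is a problem with polynomial data for which, on infinitely many
levels, the method stalls for $h^{-\gamma}$ sweeps when started from the exact coarse
solution.

As in classical W-cycle theory~\cite{Ha}, the number of smoothing steps has to be
sufficiently large. Our sweeps are under-relaxed, our coarse smoothers skip
basis functions that are cut by the truncation, and we try the full correction before
damping it. We do not treat the V-cycle with a single exact sweep that is common
in practice, nor vector-valued problems.

The main difficulty is that only the smoother can release a wrongly active node. The
active set must therefore stay within $O(h)$ of the contact set during the whole
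iteration. An energy error $O(h^2)$ does not ensure this: pressing the solution onto
the obstacle in a ball of radius $r$ at the free boundary costs only $O(r^{d+2})$.
The maximum norm is not suitable either, because linear multigrid for piecewise linear
elements need not be uniformly bounded in it~\cite{LLWX}. We use a norm in between,
built from local $L^2$ averages that may grow with the distance from the contact set.
In this norm the nonlinear sweeps have a smoothing property, and the truncated
correction has an approximation property \emph{even though its active set is wrong}.

Several tools are classical. The splitting into smoothing and approximation property
is due to Hackbusch~\cite{Ha}, and our coarse spaces are of the kind studied by
Kornhuber and Yserentant~\cite{KY}. We use exponential weights as in~\cite{Ga}, local
energy estimates as in~\cite{NS}, a strong barrier in the sense of~\cite{An}, and an
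induction over scales in the spirit of~\cite{AL}. Locating a discrete free boundary by
combining nondegeneracy with a pointwise error bound goes back to Brezzi and
Caffarelli~\cite{BrC}; see also~\cite{NOS}.

\bigskip

Chapters~\ref{sec:problem} and~\ref{sec:method} describe the problem and the method.
Chapter~\ref{sec:main} derives the main theorem from two propositions. These are
proved in Chapters~\ref{sec:smoother}--\ref{sec:linear}, which deal in turn with the
smoother, the truncated correction, and the linear multigrid cycle.
Chapter~\ref{sec:degenerate} contains the counterexample, and the appendix a duality
estimate.

\section{Regular obstacle problems}\label{sec:problem}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded open convex polytope. We write
$(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and
$\|\cdot\|_U$ for the norm of $L^2(U)$. Functions are extended by zero. Let
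$f\in L^\infty(\Omega)$ and $\psi\in C^2(\overline\Omega)$ with $\psi<0$ on
$\partial\Omega$. Let $u$ minimize
\[
 \Jcal(v)=\tfrac12a(v,v)-(f,v),\qquad a(v,w)=(\nabla v,\nabla w),
\]
among all $v\in H^1_0(\Omega)$ with $v\ge\psi$. It is well known that
$u\in H^2(\Omega)$. The contact set $\Lambda=\{u=\psi\}$ is a compact subset of
$\Omega$. We set
\[
 \delta(x)=\dist(x,\Lambda),\qquad \Lambda_r=\{x\in\R^d:\delta(x)\le r\},\qquad
 \lambda=-\Delta u-f .
\]
Then $\lambda=-(\Delta\psi+f)1_\Lambda$ is bounded and nonnegative.

\begin{definition}\label{def:regular}
The problem is called \emph{regular} if, for some $c>0$,
\begin{enumerate}
\item $\Lambda$ is the closure of a nonempty open set of class $C^2$,
\item $\lambda\ge c$ almost everywhere on $\Lambda$,
\item $u$ is of class $W^{2,\infty}$ near $\Lambda$, and $u-\psi\ge c\,\delta^2$ in $\Omega$.
\end{enumerate}
\end{definition}

Since $u-\psi$ and its gradient vanish on $\Lambda$, we then also have
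$u-\psi\le C\delta^2$.

\begin{example}
Let $f$ and $\psi$ be smooth with $\Delta\psi+f<0$, and let $\Lambda\ne\emptyset$. If
all free boundary points are regular in the sense of Caffarelli, then $\partial\Lambda$
is smooth and $u$ is smooth up to $\partial\Lambda$ from outside~\cite{Ca,KN}. The
second normal derivative of $u-\psi$ there is $-(\Delta\psi+f)>0$, so the problem is
regular. This is the generic situation. If $\Delta\psi+f$ is a negative constant, then
for almost every $t>0$ the problem with obstacle $\psi-t$ has no singular free boundary
points~\cite{FRS}.
\end{example}

Consider a shape-regular family of simplicial meshes of $\Omega$ obtained by uniform
refinement. The element diameters on level $k$ are at most $h_k=2^{-k}h_0$ and
comparable to $h_k$. No angle condition is imposed. Let $S_k\subset H^1_0(\Omega)$ be
the space of linear finite elements, with interior nodes $\Ncal_k$, nodal basis
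$(\varphi_p)$, dimension $n_k\ge1$, and nodal interpolation $I_k$. Let $u_k$ minimize
$\Jcal$ in
\[
 K_k=\{v\in S_k: v(p)\ge\psi(p)\text{ for all }p\in\Ncal_k\}.
\]
A node is \emph{active} for $v$ if $v(p)=\psi(p)$. The numbers
$\mu^*_p=a(u_k,\varphi_p)-(f,\varphi_p)$ are nonnegative and vanish outside the active
set $\Acal^*$ of $u_k$. The energy error of $v\in K_k$ is
\[
 G_k(v)=\Jcal(v)-\Jcal(u_k)
 =\tfrac12\|\nabla(v-u_k)\|^2+\sum_p\mu_p^*\,(v-u_k)(p)\ \ge\ \tfrac12\|\nabla(v-u_k)\|^2 .
\]
We drop the index $k$ when the level is fixed.

\section{The TNNMG method with nested iteration}\label{sec:method}

A sweep $\Mcal$ visits the nodes in an arbitrary but fixed order, and updates
\[
 v(p)\leftarrow\max\Big\{\psi(p),\
 v(p)-\frac{a(v,\varphi_p)-(f,\varphi_p)}{\sigma\,a(\varphi_p,\varphi_p)}\Big\}
\]
with a fixed damping parameter $\sigma\ge1$. In the language
of~\cite[Section~5.3]{GS}, each update minimizes a dominating first-order model. The
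projection $\Pi_k:S_k\to K_k$ replaces each nodal value $v(p)$ by
$\max\{v(p),\psi(p)\}$. Given a number $m$ of smoothing steps and an iterate
$v=u_k^\nu\in K_k$, one step on level $k$ reads as follows.

\begin{enumerate}
\item \emph{Pre-smoothing.} Set $w=\Mcal^mv$.
\item \emph{Truncated linear correction.} Let $\Acal$ be the active set of $w$ and
 $W=\{y\in S_k:y=0\text{ on }\Acal\}$. Let $z\in W$ be the result of one W-cycle,
 started from zero, for the problem
 \begin{equation}\label{eq:newton}
  \hat z\in W:\qquad a(w+\hat z,y)=(f,y)\qquad\forall y\in W.
 \end{equation}
\item \emph{Projection and post-smoothing.} Set $v^+=\Mcal^m\Pi_k(w+z)$.
\item \emph{Safeguard.} If $\Jcal(v^+)\le\Jcal(\Mcal v)$, set $u_k^{\nu+1}=v^+$.
 Otherwise set $u_k^{\nu+1}=w+\rho(\Pi_k(w+z)-w)$ with any $\rho\in[0,1]$ for which
 $\Jcal(u_k^{\nu+1})\le\Jcal(w)$.
\end{enumerate}

Because of the safeguard, a step is one sweep followed by a map that does not increase
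the energy. The method is therefore covered by the global convergence theory
of~\cite[Section~4]{GS}.

The W-cycle uses the spaces $W_j\subset S_j$, $j\le k$, spanned by those nodal basis
functions of level $j$ that vanish on $\Acal$. Coarse basis functions are nonnegative
combinations of fine ones, so $W_0\subset\dots\subset W_k=W$. On level $j\ge1$ the
cycle makes $m$ linear Gau\ss--Seidel sweeps with damping $\sigma$, two recursive calls,
and $m$ further sweeps. Level $0$ is solved exactly. This is the Galerkin hierarchy
of~\cite[Section~7.1]{GS}, with smoothers that skip all rows modified by the
truncation. One step costs $O(mn_k)$ operations.

\emph{Nested iteration} starts with $\tilde u_0=u_0$. For $k=1,2,\dots$ it sets
$u_k^0=\Pi_k\tilde u_{k-1}$, makes any number $\nu_k\ge1$ of steps, and sets
$\tilde u_k=u_k^{\nu_k}$.

\section{Mesh-independent convergence}\label{sec:main}

Except in Chapter~\ref{sec:degenerate} we assume that the problem is regular and that
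$\sigma\ge\sigma_0$. The constant $\sigma_0$ comes from Lemma~\ref{lem:smooth} and
depends only on the mesh family. Constants hidden in $\lesssim$ and $\simeq$ may depend
on $\Omega$, $f$, $\psi$, $\sigma$, and the mesh family. They never depend on the
level, on $m$, or on the parameters $H$, $\eps$, $L$ introduced below.

\begin{theorem}\label{thm:main}
For every $\theta\in(0,1)$ there is an $m_0$ such that for all $m\ge m_0$ the nested
iteration has the following properties, on all levels $k\ge1$ and for all $\nu\ge0$.
\begin{enumerate}
\item[(a)] The safeguard accepts $v^+$, and $G_k(u_k^{\nu+1})\le\theta\,G_k(u_k^\nu)$.
\item[(b)] $G_k(u_k^0)\lesssim h_k^2$ and $\|\nabla(u-u_k^\nu)\|\lesssim h_k$.
\end{enumerate}
\end{theorem}

The proof uses a family of norms indexed by a length $H>0$. For $x\in\R^d$ let
\[
 \ell(x)=H+\delta(x),\qquad B_x=B\big(x,\ell(x)/8\big),\qquad
 \kappa(x)=H^{-1/2}\ell(x)^{(d+1)/2},
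\]
and write $tB_x$ for the concentric ball of $t$ times the radius. Define
\[
 [g]=[g]_H=\sup_{x\in\R^d}\kappa(x)^{-1}\|g\|_{B_x}.
\]
Thus $[g]\lesssim1$ means that the root mean square of $g$ over $B_x$ is
$O((\ell(x)/H)^{1/2})$.

\begin{lemma}\label{lem:norm}
We have $[g]_{2H}\simeq[g]_H$, and
\begin{align}
 \int_{\R^d}F&\simeq\int_{\R^d}\ell(x)^{-d}\int_{tB_x}F\,dy\,dx
   &&(F\ge0,\ 1\le t\le4),\label{eq:fubini}\\
 \|g\|_{B(x,t\ell(x))}&\lesssim t^{(d+1)/2}\kappa(x)[g]&&(t\ge1).\label{eq:cover}
\end{align}
If $h\le H$, then for all $v\in S$ and $p\in\Ncal$,
\begin{gather}
 [u-Iu]+h[\nabla(u-Iu)]\lesssim h^2,\label{eq:interp}\\
 |v(p)|\lesssim(H/h)^{1/2}\,(\ell(p)/H)^2\,\big([v]+H[\nabla v]\big).\label{eq:point}
\end{gather}
\end{lemma}

\begin{proof}
The function $\ell$ is $1$-Lipschitz. Hence $y\in4B_x$ implies $\ell(x)\simeq\ell(y)$
and $|x-y|\le\ell(y)$, while $|x-y|<\ell(y)/9$ implies $y\in B_x$. Fubini's theorem
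gives~\eqref{eq:fubini}. Apply it to $F=g^21_{B(x,t\ell(x))}$. Only balls $B_y$ with
$|y-x|\le2t\ell(x)$ contribute, and for these $\ell(y)\le3t\ell(x)$. This
proves~\eqref{eq:cover}, and with it $[g]_{2H}\simeq[g]_H$.

If $B_x$ is not contained in the neighborhood of $\Lambda$ on which $D^2u$ is bounded,
then $\kappa(x)\ge\ell(x)^{d/2}\gtrsim1$. Hence $[D^2u]\lesssim1$,
and~\eqref{eq:interp} follows from the elementwise interpolation estimate
and~\eqref{eq:cover}. Finally, the inverse inequality and the embedding
$H^1\subset L^6$ on $B=B(p,2H)$ give
\[
 |v(p)|\lesssim h^{-d/6}\|v\|_{L^6(B)}
 \lesssim(H/h)^{d/6}H^{-d/2}\big(\|v\|_B+H\|\nabla v\|_B\big).
\]
Now~\eqref{eq:point} follows from~\eqref{eq:cover} and $d\le3$.
\end{proof}

By~\eqref{eq:cover}, inequalities between $L^2$ norms that hold on each element carry
over to $[\,\cdot\,]$. In particular, $[y]\lesssim[z]$ if $y,z\in S$ satisfy
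$|y|\le|z|$ at all nodes. We use this without further mention.

The theorem rests on two propositions. The first bounds the discretization error.

\begin{proposition}\label{prop:apriori}
There is an $R_1$ such that for all $k$ and all $H\ge R_1h_k$,
\[
 [u-u_k]_H+H[\nabla(u-u_k)]_H\lesssim Hh_k .
\]
\end{proposition}

The second says that a step contracts on a ball of that size around $u_k$.

\begin{proposition}\label{prop:step}
There is an $\eps_1>0$ with the following property. Let $0<\eps\le\eps_1$ and $L\ge1$,
let $m$ be sufficiently large depending on $\eps$ and $L$ but not on $k$, and set
$H=\sqrt m\,h_k$. If $v\in K_k$ satisfies $[v-u_k]_H\le LHh_k$, then
\[
 [v^+-u_k]_H\lesssim\eps^{1/2}[v-u_k]_H,\qquad G_k(v^+)\lesssim\eps\,G_k(\Mcal v).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\theta\le1/16$ and $m\ge R_1^2$. Let $H_k=\sqrt m\,h_k$ and
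$[\,\cdot\,]_k=[\,\cdot\,]_{H_k}$. Suppose that
\begin{equation}\label{eq:induct}
 [\tilde u_{k-1}-u_{k-1}]_{k-1}\le H_{k-1}h_{k-1},
\end{equation}
which is true for $k=1$. The projection $\Pi_k$ does not increase the distance to $u_k$
at any node. Hence Proposition~\ref{prop:apriori} gives
\[
 [u_k^0-u_k]_k\lesssim[\tilde u_{k-1}-u_{k-1}]_{k-1}+[u_{k-1}-u]_{k-1}+[u-u_k]_k
 \lesssim H_kh_k .
\]
So $[u_k^0-u_k]_k\le LH_kh_k$, with $L\ge1$ independent of $k$ and $m$. Choose $\eps$
so small that the two factors in Proposition~\ref{prop:step} are at most $1/L$ and
$\theta$, respectively, and then choose $m_0$. By induction over $\nu$, every step on
level $k$ is accepted and reduces $G_k$ by the factor $\theta$, and
$[u_k^\nu-u_k]_k\le H_kh_k$ for $\nu\ge1$. This is~\eqref{eq:induct} for the next
level, and (a) follows.

For (b) we argue as in~\cite{Fa}. For $v\in H_0^1(\Omega)$ let
\[
 G_\infty(v)=\Jcal(v)-\Jcal(u)=\tfrac12\|\nabla(v-u)\|^2+(\lambda,v-\psi).
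\]
Every $v\in K_k$ satisfies $v\ge\psi-Ch_k^2$ in $\Omega$, so
\begin{equation}\label{eq:falk}
 \tfrac12\|\nabla(v-u)\|^2\le G_\infty(v)+Ch_k^2 .
\end{equation}
Also $G_\infty(u_k)\le G_\infty(I_ku)\lesssim h_k^2$. Therefore
$|G_k-G_\infty|=|G_\infty(u_k)|\lesssim h_k^2$. The function $y=u_k^0-\tilde u_{k-1}$
satisfies $0\le y\lesssim h_k^2$, and thus $|\nabla y|\lesssim h_k$.
With~\eqref{eq:falk} we obtain $G_\infty(u_k^0)\le2G_\infty(\tilde u_{k-1})+Ch_k^2$,
that is,
\[
 G_k(u_k^0)\le2G_{k-1}(\tilde u_{k-1})+Ch_k^2 .
\]
By (a), the numbers $g_k=h_k^{-2}G_k(u_k^0)$ satisfy $g_1\le C$ and
$g_k\le8\theta g_{k-1}+C$, so they are bounded. The second claim follows from (a)
and~\eqref{eq:falk}.
\end{proof}

Summing the work over the levels gives the following.

\begin{corollary}
Fix $\theta$ and $m\ge m_0$. Nested iteration with one step per level computes
$\tilde u_k\in K_k$ with $\|\nabla(u-\tilde u_k)\|\lesssim h_k$ in $O(n_k)$ operations.
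For any $\tau\in(0,\frac12)$, an iterate with energy error at most $\tau h_k^2$ is
obtained in $O(n_k\log(1/\tau))$ operations.
\end{corollary}

\section{The nonlinear smoothing property}\label{sec:smoother}

We treat the nonlinear and the linear sweeps together. In this chapter $K$ is the set
of all $v\in S$ with $v(p)\in C_p$, for given nonempty closed intervals $C_p$. The load
$(f,\cdot)$ is replaced by an arbitrary linear functional $b$, and the sweep projects
onto $C_p$. We write $v^*$ for the minimizer in $K$, $G$ for the energy error, and
$\mu^*_p=a(v^*,\varphi_p)-b(\varphi_p)$. The linear sweeps are the case
$C_p\in\{\R,\{0\}\}$. For $\xi,y\in S$ let
\[
 \langle\xi,y\rangle=h^d\sum_p\xi(p)y(p),\qquad\text{so that}\qquad
 |\langle\xi,y\rangle|\lesssim\|\xi\|_{\operatorname{supp}y}\|y\| .
\]

\begin{lemma}\label{lem:smooth}
There are $\sigma_0$ and $m_*$, depending only on the mesh family, such that the
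following holds for $\sigma\ge\sigma_0$, $m\ge m_*$, and $H=\sqrt m\,h$. Let $v\in K$
and $w=\Mcal^mv$. Then there are $\xi\in S$ and numbers $\mu_p$ with
$\mu_p\,(t-w(p))\ge0$ for all $t\in C_p$, such that
\begin{equation}\label{eq:perturbed}
 a(w,y)-b(y)=\sum_p\mu_p\,y(p)-\langle\xi,y\rangle\qquad\forall y\in S,
\end{equation}
and
\begin{enumerate}
\item[(a)] $[w-v^*]+H[\nabla(w-v^*)]+H^2[\xi]\lesssim[v-v^*]$,
\item[(b)] $G(w)\le G(\Mcal v)\le G(v)$ and $H^2\|\xi\|^2\lesssim G(\Mcal v)$,
\item[(c)] $G(w)-G(y)\lesssim H^{-2}\|v-y\|^2$ for all $y\in K$.
\end{enumerate}
\end{lemma}

Part (c) is the analogue of a standard estimate for the proximal gradient
method~\cite{BT}.

\begin{proof}
We identify functions in $S$ with their nodal vectors. Let $A=(a_{pq})$ be the stiffness
matrix, ordered as in the sweep, and define $N$ by
\[
 (Nz)_p=\sigma a_{pp}z_p-\sum_{q\ge p}a_{pq}z_q .
\]
Put $v^i=\Mcal^iv$, $e^i=v^i-v^*$, and $z^i=v^{i+1}-v^i$. By definition of the sweep,
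\begin{equation}\label{eq:vi}
 \mu^{i+1}:=Nz^i+Av^{i+1}-b\quad\text{satisfies}\quad
 \mu_p^{i+1}(t-v_p^{i+1})\ge0\quad\forall t\in C_p .
\end{equation}
Thus~\eqref{eq:perturbed} holds with $\mu=\mu^m$ and $\xi=h^{-d}Nz^{m-1}$.

\emph{Two weighted inequalities.} In this step the constants do not depend on $\sigma$.
For large $\sigma$ the column sums $\pi_q=\sum_pN_{pq}$ satisfy
$\pi_q\simeq\sigma h^{d-2}$. Let $\omega>0$ be a weight with
$|\nabla\omega|\le\omega/H$. Its relative variation on an element is $O(m^{-1/2})$. Set
\[
 (y,z)_\omega=\sum_p\omega_p\pi_py_pz_p,\qquad
 |z|_\omega^2=(z,z)_\omega\simeq\frac{\sigma}{h^2}\int\omega z^2,\qquad
 \|\nabla z\|_\omega^2=\int\omega|\nabla z|^2 .
\]
The off-diagonal entries of $N$ are $O(h^{d-2})$ and couple only neighboring nodes.
Therefore
\begin{align*}
 \Big|\sum_p\omega_py_p(Nz)_p-(y,z)_\omega\Big|
 &=\Big|\sum_{p\ne q}N_{pq}(\omega_py_p-\omega_qy_q)z_q\Big|\\
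 &\lesssim\sigma^{-1/2}\big(\|\nabla y\|_\omega+m^{-1/2}|y|_\omega\big)|z|_\omega .
\end{align*}
On an element $T$ we have
$|\nabla I(\omega y)-\omega\nabla y|\lesssim\omega H^{-1}\max_T|y|$, and hence
\[
 \Big|\sum_p\omega_py_p(Az)_p-\int\omega\nabla y\cdot\nabla z\Big|
 \lesssim m^{-1/2}|y|_\omega\|\nabla z\|_\omega .
\]
Now let $y'=y+z$. We use $2(y',z)_\omega=|y'|_\omega^2-|y|_\omega^2+|z|_\omega^2$, the
same identity for the gradients, the inverse inequality
$\|\nabla z\|_\omega\lesssim\sigma^{-1/2}|z|_\omega$, and Young's inequality. For
$\sigma\ge\sigma_0$ this yields
\begin{align}
 2\sum_p\omega_py'_p(Nz+Ay')_p
 &\ge|y'|_\omega^2-|y|_\omega^2+\|\nabla y'\|_\omega^2-\tfrac Cm|y'|_\omega^2,\label{eq:b1}\\
 2\sum_p\omega_pz_p(Nz+Ay')_p
 &\ge|z|_\omega^2+\|\nabla y'\|_\omega^2-\|\nabla y\|_\omega^2
   -\tfrac Cm\|\nabla y'\|_\omega^2 .\label{eq:b2}
\end{align}
For $\omega=1$ these hold with $C=0$.

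\emph{Three recursions.} Define
\[
 X_i=|e^i|_\omega^2,\qquad
 Y_i=\|\nabla e^i\|_\omega^2+2\sum_p\omega_p\mu_p^*e_p^i,\qquad Z_i=|z^i|_\omega^2,
\]
and note that $\mu_p^*e^i_p\ge0$. We have
\[
 Nz^i+Ae^{i+1}=\mu^{i+1}-\mu^*,\qquad N(z^{i+1}-z^i)+Az^{i+1}=\mu^{i+2}-\mu^{i+1}.
\]
By~\eqref{eq:vi}, the numbers $e_p^{i+1}\mu_p^{i+1}$, $z_p^i\mu_p^{i+1}$, and
$z_p^{i+1}(\mu_p^{i+2}-\mu_p^{i+1})$ are nonpositive. Apply~\eqref{eq:b1}
and~\eqref{eq:b2} to $(y,y')=(e^i,e^{i+1})$, and~\eqref{eq:b1} to
$(y,y')=(z^i,z^{i+1})$. We get
\begin{equation}\label{eq:rec}
\begin{gathered}
 (1-\tfrac Cm)X_{i+1}+Y_{i+1}\le X_i,\qquad (1-\tfrac Cm)Y_{i+1}+Z_i\le Y_i,\\
 (1-\tfrac Cm)Z_{i+1}\le Z_i .
\end{gathered}
\end{equation}
For $m\ge m_*$, each of the three sequences therefore grows at most by a constant factor
within $m$ steps. Summing the first two inequalities gives
\begin{equation}\label{eq:sums}
 X_m\lesssim X_0,\qquad iY_i\lesssim X_0\quad(i\le m),\qquad
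 (m-i)Z_{m-1}\lesssim Y_i\quad(i<m).
\end{equation}

\emph{Conclusion.} Taking $i=\lfloor m/2\rfloor$ shows $m^2Z_{m-1}\lesssim X_0$. Since
$\int\omega\xi^2\lesssim h^{-2}Z_{m-1}$, we obtain
\[
 \int\omega\big(|e^m|^2+H^2|\nabla e^m|^2+H^4\xi^2\big)\lesssim\int\omega|e^0|^2 .
\]
Choose $\omega=\exp(-\dist(\cdot,B_x)/H)$. By~\eqref{eq:cover} and $H\le\ell(x)$, the
right-hand side is $\lesssim\kappa(x)^2[e^0]^2$. This is (a).

For $\omega=1$ we have $Y_i=2G(v^i)$. So (b) follows from~\eqref{eq:rec} with $C=0$ and
from~\eqref{eq:sums} with $i=1$. For (c), test~\eqref{eq:vi} with $t=y_p$ and
apply~\eqref{eq:b1} with $\omega=1$ to the pair $(v^i-y,v^{i+1}-y)$. This gives
\[
 2\big(G(v^{i+1})-G(y)\big)\le|v^i-y|_\omega^2-|v^{i+1}-y|_\omega^2 .
\]
Sum over $i<m$ and use $G(w)\le G(v^{i+1})$.
\end{proof}

\section{Exact truncated corrections}\label{sec:newton}

We now work with three lengths,
\[
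 h,\qquad s=\eps H,\qquad H=Rh,\qquad\text{where }0<\eps\le1\text{ and }R\ge16/\eps .
\]
The length $H$ is the range of the smoother, and $s$ bounds the error in the position
of the active set. For $r>0$ fix a smooth function $\zeta_r$ with values in $[0,1]$ that
vanishes on $\Lambda_{2r}$, equals $1$ outside $\Lambda_{3r}$, and satisfies
$r|\nabla\zeta_r|+r^2|D^2\zeta_r|\lesssim1$. For $r\ge h$, $y\in S$, and every element
$T$,
\begin{equation}\label{eq:cut}
\begin{aligned}
 \|\nabla I(\zeta_ry)\|_T&\lesssim\|\zeta_r\nabla y\|_T+r^{-1}\|y\|_{T\cap\Lambda_{4r}},\\
 \|y-I(\zeta_ry)\|_T&\lesssim\|y\|_{T\cap\Lambda_{4r}} .
\end{aligned}
\end{equation}

\subsection{Location of the active set}

On a general mesh, many nodes inside $\Lambda$ may be inactive, even for $u_k$. The
second part of the next lemma says that the remaining ones still act like a Dirichlet
condition on $\Lambda$.

\begin{lemma}\label{lem:active}
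There is a constant $C_*$, independent of $\eps$ and $L$, such that the following holds
for $L\ge1$ and $R\ge R_0(\eps,L)$. Let $w\in S$ satisfy
$[w-u]+H[\nabla(w-u)]\le LHh$.
\begin{enumerate}
\item[(a)] We have $w(p)>\psi(p)$ at all nodes $p\notin\Lambda_s$.
\item[(b)] Suppose also that~\eqref{eq:perturbed} holds with $b=(f,\cdot)$, with
 $H[\xi]\le Lh$, and with numbers $\mu_p\ge0$ that vanish outside the active set $\Acal$
 of $w$. Then every $y\in S$ with $y\le0$ on $\Acal\cap\Lambda$ satisfies
 \begin{equation}\label{eq:mean}
  \frac1{|B(x,s)|}\int_{B(x,s)}y\le C_*s^{1-d/2}\|\nabla y\|_{B(x,s)}
  \qquad\forall x\in\Lambda .
 \end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\delta(p)>s$, then $\ell(p)\le2\delta(p)/\eps$. Apply~\eqref{eq:point} to $w-Iu$
and use~\eqref{eq:interp}:
\[
 |w(p)-u(p)|\lesssim LR^{-1/2}\ell(p)^2\lesssim LR^{-1/2}\eps^{-2}\delta(p)^2 .
\]
For large $R$ this is less than $c\,\delta(p)^2\le u(p)-\psi(p)$.

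(b) For $s>\diam\Omega$ the claim follows from Friedrichs' inequality. Otherwise let
$B=B(x,s)$. The set $\Lambda\cap B$ contains a ball $B(x',c_1s)$ with $c_1\gtrsim1$. Let
$0\le\vartheta\le1$ be a cutoff function that equals $1$ on $B(x',c_1s/4)$, is supported
in $B(x',c_1s/2)$, and has $|\nabla\vartheta|\lesssim1/s$. We may assume $h\le c_1s/8$.
For continuous piecewise linear $g$, the function $g_\vartheta=I(\vartheta g)\in S$ is
supported in $\Lambda\cap B$. By~\eqref{eq:perturbed},
\[
 F(g):=\sum_p\mu_p\vartheta(p)g(p)
 =(\lambda,g_\vartheta)+a(w-u,g_\vartheta)+\langle\xi,g_\vartheta\rangle .
\]
Since $\ell(x)=H$, we have
\[
 \|\nabla(w-u)\|_B+s\|\xi\|_B\lesssim LhH^{d/2}=\tau s^{1+d/2},\qquad
 \tau=L\eps^{-1-d/2}/R .
\]
For large $R$ the number $\tau$ is small, and $\lambda\ge c$ on $\Lambda$ gives
$F(1)\gtrsim s^d$. Let $\bar y$ be the mean of $y$ on $B$. For $g=y-\bar y$, Poincar\'e's
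inequality gives $\|g_\vartheta\|+s\|\nabla g_\vartheta\|\lesssim s\|\nabla y\|_B$.
Finally $F(y)\le0$, and so
\[
 \bar y\,F(1)\le|F(y-\bar y)|\lesssim s^{1+d/2}\|\nabla y\|_B .\qedhere
\]
\end{proof}

\begin{definition}
A function $y\in H_0^1(\Omega)$ is \emph{pinned at scale $s$} if both $y$ and $-y$
satisfy~\eqref{eq:mean}.
\end{definition}

\begin{lemma}\label{lem:pinned}
Let $y\in H^1_0(\Omega)$ be pinned at a scale $s'\le r$, or let $y$ vanish on $\Lambda$.
Then $\|y\|_{\Lambda_r}\lesssim r\|\nabla y\|$. If $r\le4H$, then also
$[y1_{\Lambda_r}]\lesssim r[\nabla y]$.
\end{lemma}

\begin{proof}
In the first case Poincar\'e's inequality gives
$\|y\|_{B(x,s')}\lesssim s'\|\nabla y\|_{B(x,s')}$ for $x\in\Lambda$. A covering by such
balls with bounded overlap shows
$\|y\|_{\Lambda\cap B(x,2r)}\lesssim r\|\nabla y\|_{B(x,3r)}$, which is trivial in the
second case. If $r\le\diam\Omega$, then $|\Lambda\cap B(x,2r)|\gtrsim r^d$, and
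Poincar\'e's inequality yields
\[
 \|y\|_{B(x,2r)}\lesssim r\|\nabla y\|_{B(x,3r)}\qquad\forall x\in\Lambda.
\]
For larger $r$ this is Friedrichs' inequality. Sum the squares over a maximal
$r$-separated subset of $\Lambda$. For the second claim, sum only over the balls that
meet a given $B_{x_0}$, and use~\eqref{eq:cover}.
\end{proof}

\subsection{An approximation property}

We call $q\in H^1_0(\Omega)$ \emph{harmonic off $\Lambda_{2s}$} if $a(q,\varphi_p)=0$
for all $p\in\Ncal\setminus\Lambda_{2s}$. The following substitute for the
Aubin--Nitsche lemma is proved in the appendix.

\begin{lemma}\label{lem:dual}
Let $q$ be harmonic off $\Lambda_{2s}$.
\begin{enumerate}
\item[(a)] We have $[q]\lesssim\eps^{1/2}H\big([\nabla q]+s^{-1}[q1_{\Lambda_s}]\big)$.
\item[(b)] There is a $\bar q\in S$ that vanishes at all nodes in $\Lambda_{2s}$ and
 satisfies
 \[
  H^{-1}\|q-\bar q\|+\|\nabla\bar q\|
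  \lesssim\eps^{1/2}\big(\|\nabla q\|+s^{-1}\|q\|_{\Lambda_s}\big).
 \]
\end{enumerate}
\end{lemma}

We combine it with a local energy estimate. Let $0\le\vartheta\le1$ and
$|\nabla\vartheta|\lesssim1/r$ with $r\ge h$, and let $U$ be the union of the elements
on which $\vartheta$ is not constant. For $y\in S$ and such an element $T$ we have
$|\nabla I(\vartheta^2y)-\vartheta^2\nabla y|\lesssim(\vartheta+h/r)\,r^{-1}\max_T|y|$.
With the inverse inequality this gives
\begin{equation}\label{eq:cacc}
\begin{aligned}
 \|\nabla I(\vartheta^2y)\|&\lesssim\|\vartheta\nabla y\|+r^{-1}\|y\|_U,\\
 \|\vartheta\nabla y\|^2&\le2a\big(y,I(\vartheta^2y)\big)+Cr^{-2}\|y\|_U^2 .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:approx}
There is an $\eps_0>0$ such that the following holds for $\eps\le\eps_0$. Let $q$ be
harmonic off $\Lambda_{2s}$, and let $y\in S$ be pinned at a scale at most $s$. Let
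$\gamma\ge0$ be such that
\begin{gather}
 [\nabla(q-y)]+s^{-1}[q-y]\le\gamma,\label{eq:h1}\\
 a\big(q,I(\vartheta^2y)\big)
 \le\gamma\kappa(x)\|\nabla I(\vartheta^2y)\|+\gamma^2\kappa(x)^2\label{eq:h2}
\end{gather}
for all $x\in\R^d$ and all cutoff functions $0\le\vartheta\le1$ supported in $2B_x$.
Then
\[
 [\nabla q]\lesssim\gamma,\qquad[q]\lesssim\eps^{1/2}H\gamma .
\]
\end{lemma}

\begin{proof}
Take $\vartheta=1$ on $B_x$ with $|\nabla\vartheta|\lesssim1/\ell(x)$. The function
$I(\vartheta^2y)$ is supported in $3B_x$. By~\eqref{eq:h1}, inequality~\eqref{eq:h2}
also holds with $y$ in place of $q$, up to a constant factor. Hence~\eqref{eq:cacc}
gives $\|\nabla y\|_{B_x}\lesssim\gamma\kappa(x)+H^{-1}\|y\|_{3B_x}$. Together
with~\eqref{eq:h1} and Lemma~\ref{lem:pinned} we obtain
\[
 [\nabla q]+s^{-1}[q1_{\Lambda_s}]\lesssim\gamma+[\nabla y]\lesssim\gamma+H^{-1}[q].
\]
Lemma~\ref{lem:dual}(a) now gives $[q]\lesssim\eps^{1/2}(H\gamma+[q])$. Since $[q]$ is
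finite, the last term can be absorbed for small $\eps$.
\end{proof}

This lemma will be applied three times: to the discretization error, to the truncated
correction, and to the coarse grid correction in the W-cycle.

\subsection{The discretization error}

\begin{proof}[Proof of Proposition~\ref{prop:apriori}]
Fix $k$, let $\eps=\eps_0$ and $q=u_k-u$, and set
$\Theta(H)=H^{-1}[q]_H+[\nabla q]_H$. We claim that there is a $C_0\ge1$, independent of
$L$, such that
\begin{equation}\label{eq:improve}
 \Theta(H)\le Lh\ \text{ and }\ H\ge R_0(\eps_0,L)\,h
 \quad\Longrightarrow\quad\Theta(H)\le C_0h .
\end{equation}
Under these hypotheses Lemma~\ref{lem:active} applies to $u_k$ with $\xi=0$. By part (a)
we have $\Acal^*\subset\Lambda_s$, so $q$ is harmonic off $\Lambda_{2s}$. The function
$y=u_k-Iu$ vanishes on $\Acal^*\cap\Lambda$, so it is pinned at scale $s$ by part (b).
By~\eqref{eq:interp}, condition~\eqref{eq:h1} holds with $\gamma\simeq h$. Further,
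\[
 a\big(q,I(\vartheta^2y)\big)
 =\sum_p\mu_p^*\vartheta(p)^2y(p)-\big(\lambda,I(\vartheta^2y)\big).
\]
The sum is nonpositive, because $y=\psi-u\le0$ on $\Acal^*$. At the nodes of elements
that meet $\Lambda$ we have $y\ge\psi-u\ge-Ch^2$. So the right-hand side is at most
$Ch^2\ell(x)^d\le Ch^2\kappa(x)^2$, and~\eqref{eq:h2} holds with $\gamma\simeq h$ as
well. Lemma~\ref{lem:approx} proves~\eqref{eq:improve}.

By Lemma~\ref{lem:norm} there is a $C_1\ge1$ with $\Theta(H)\le C_1\Theta(2H)$. Put
$L=C_0C_1$ and $R_1=R_0(\eps_0,L)$. For $H\ge R_1h$, the bound $\Theta(2H)\le C_0h$ then
implies $\Theta(H)\le C_0h$. Since $\kappa\ge H^{d/2}$, we have $\Theta(2^jH)\to0$ as
$j\to\infty$. The proposition follows by downward induction over $j$.
\end{proof}

\subsection{The Newton step}

\begin{lemma}\label{lem:newton}
Let $\eps\le\eps_0$ and $L\ge1$, and let $m=R^2$ be sufficiently large depending on
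$\eps$ and $L$. Let $v\in K_k$ satisfy $[v-u_k]\le LHh$, and let $w$, $\Acal$, $W$,
$\hat z$ be as in Chapter~\ref{sec:method}. Then $\Acal\cup\Acal^*\subset\Lambda_s$, and
all functions in $W$ are pinned at scale $s$. The error $q=w+\hat z-u_k$ satisfies
\begin{align}
 \eps^{-1/2}[q]+H[\nabla q]+[\hat z]&\lesssim[v-u_k],\label{eq:n1}\\
 \eps^{-1/2}\big(H^{-1}\|q\|_{\Lambda_{4H}}+\|\nabla I(\zeta_Hq)\|\big)+\|\nabla\hat z\|
 &\lesssim G_k(\Mcal v)^{1/2}.\label{eq:n2}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:smooth}(a) and Proposition~\ref{prop:apriori},
Lemma~\ref{lem:active} applies to both $w$ and $u_k$, with a fixed multiple of $L$. This
gives the first two assertions. The function $e=w-u_k$ is nonpositive on $\Acal$ and
nonnegative on $\Acal^*$, so it is pinned at scale $s$, too.

By~\eqref{eq:newton} we have $a(q,g)=-\sum_p\mu_p^*g(p)$ for all $g\in W$. In
particular, $q$ is harmonic off $\Lambda_{2s}$. The sum comes from the wrongly inactive
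nodes. To bound it, let $g'=I((1-\zeta_s)|g|)\in W$. Since $g'=|g|$ on $\Acal^*$,
identity~\eqref{eq:perturbed} gives
\[
 |a(q,g)|\le\sum_p\mu_p^*g'(p)=a(u_k,g')-(f,g')=-a(e,g')-\langle\xi,g'\rangle .
\]
By~\eqref{eq:cut} and Lemma~\ref{lem:pinned},
$\|\nabla g'\|+s^{-1}\|g'\|\lesssim\|\nabla g\|$. Hence
\begin{equation}\label{eq:wrong}
 |a(q,g)|\lesssim\big(\|\nabla e\|_{\operatorname{supp}g}
 +s\|\xi\|_{\operatorname{supp}g}\big)\|\nabla g\|\qquad\forall g\in W.
\end{equation}

Let $y=\hat z+I(\zeta_se)\in W$, so that $q-y=e-I(\zeta_se)$. We apply
Lemma~\ref{lem:approx} with $\gamma\simeq[\nabla e]+s[\xi]$. Condition~\eqref{eq:h1}
follows from~\eqref{eq:cut} and Lemma~\ref{lem:pinned}. Condition~\eqref{eq:h2} follows
from~\eqref{eq:wrong}, because $I(\vartheta^2y)\in W$. By Lemma~\ref{lem:smooth}(a),
both $H\gamma$ and $[e]$ are $\lesssim[v-u_k]$. Since $\hat z=q-e$, this
proves~\eqref{eq:n1}.

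Now let $\Gamma=G_k(\Mcal v)^{1/2}$. Lemma~\ref{lem:smooth}(b) gives
$\|\nabla e\|+s\|\xi\|\lesssim\Gamma$, and as before
$\|\nabla(q-y)\|+s^{-1}\|q-y\|\lesssim\Gamma$. Taking $g=y$ in~\eqref{eq:wrong} shows
$\|\nabla y\|\lesssim\Gamma$. Since $y$ is pinned, we get
\[
 \|\nabla\hat z\|+\|\nabla q\|+s^{-1}\|q\|_{\Lambda_s}\lesssim\Gamma .
\]
The function $\bar q$ from Lemma~\ref{lem:dual}(b) vanishes on $\Lambda$, so
\[
 \|q\|_{\Lambda_{4H}}\lesssim\|q-\bar q\|+H\|\nabla\bar q\|\lesssim\eps^{1/2}H\Gamma .
\]
Finally $a(q,I(\zeta_H^2q))=0$. So~\eqref{eq:cacc} with $\vartheta=\zeta_H$
and~\eqref{eq:cut} give $\|\nabla I(\zeta_Hq)\|\lesssim H^{-1}\|q\|_{\Lambda_{4H}}$.
This proves~\eqref{eq:n2}.
\end{proof}

\section{Multigrid for the truncated problems}\label{sec:linear}

\subsection{The W-cycle}

Let $H_j=\sqrt m\,h_j$, $s_j=\eps H_j$, and $[\,\cdot\,]_j=[\,\cdot\,]_{H_j}$. Let $P_j$
be the $a$-orthogonal projection onto $W_j$, and let $T_j$ be the error propagation
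operator of $m$ sweeps in $W_j$. The error propagation operators of the W-cycle are
\[
 E_0=0,\qquad E_j=T_j\big(\mathrm{Id}-P_{j-1}+E_{j-1}^2P_{j-1}\big)T_j .
\]

\begin{lemma}\label{lem:cycle}
There is an $\eps_1\in(0,\eps_0]$ such that the following holds for $\eps\le\eps_1$ and
$m\ge\max\{m_*,(16/\eps)^2\}$. Suppose that $\Acal\subset\Lambda_{s_k}$ and that all
functions in $W$ are pinned at scale $s_k$. Then for all $j\le k$ and $v\in W_j$,
\[
 [E_jv]_j+H_j[\nabla E_jv]_j\lesssim\eps^{1/2}[v]_j,\qquad
 \|\nabla E_jv\|\lesssim\eps^{1/2}\|\nabla v\| .
\]
\end{lemma}

\begin{proof}
Let $j\ge1$, $w=T_jv$, and $q=w-P_{j-1}w$. We use Chapter~\ref{sec:newton} on level
$j-1$, with $s=s_{j-1}\ge s_k$. The space $W_{j-1}$ contains all basis functions of that
level whose nodes lie outside $\Lambda_{2s}$. Hence $q$ is harmonic off $\Lambda_{2s}$,
and $w_c=I_{j-1}(\zeta_sw)$ belongs to $W_{j-1}$. On a coarse element $T$, equivalence
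of norms gives
\begin{gather*}
 \|I_{j-1}w\|_T\lesssim\|w\|_T,\\
 \|\nabla I_{j-1}w\|_T+h_j^{-1}\|w-I_{j-1}w\|_T\lesssim\|\nabla w\|_T .
\end{gather*}
With~\eqref{eq:cut} and Lemma~\ref{lem:pinned} it follows that
$[\nabla(w-w_c)]_j+s^{-1}[w-w_c]_j\lesssim[\nabla w]_j$. Apply Lemma~\ref{lem:approx}
with $y=w_c-P_{j-1}w\in W_{j-1}$, for which the left-hand side of~\eqref{eq:h2}
vanishes. Together with Lemma~\ref{lem:smooth}(a) we get
\[
 [q]_j\lesssim\eps^{1/2}H_j[\nabla w]_j\lesssim\eps^{1/2}[v]_j,\qquad
 [P_{j-1}w]_{j-1}\lesssim[w]_j+[q]_j\lesssim[v]_j .
\]
Let $\beta_j$ be the least number with
$[E_jv]_j+H_j[\nabla E_jv]_j\le\beta_j[v]_j$ for all $v\in W_j$. Applying
Lemma~\ref{lem:smooth}(a) to the post-smoothing gives
$\beta_j\le C(\eps^{1/2}+\beta_{j-1}^2)$. Since $\beta_0=0$, it follows that
$\beta_j\le2C\eps^{1/2}$ whenever $4C^2\eps^{1/2}\le1$.

For the energy norm, note that $q\in W_j$ is pinned, and that the function $\bar q$ from
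Lemma~\ref{lem:dual}(b) lies in $W_{j-1}$. By~\eqref{eq:perturbed},
$a(w,g)=-\langle\xi,g\rangle$ for all $g\in W_j$. Therefore
\[
 \|\nabla q\|^2=a(w,q)=a(w,\bar q)-\langle\xi,q-\bar q\rangle
 \lesssim\eps^{1/2}\big(\|\nabla w\|+H_j\|\xi\|\big)\|\nabla q\| .
\]
Lemma~\ref{lem:smooth}(b) gives $\|\nabla q\|\lesssim\eps^{1/2}\|\nabla v\|$. The
operators $T_j$ and $P_{j-1}$ do not increase the energy norm. So the energy norms of
the $E_j$ satisfy the same recursion as the $\beta_j$.
\end{proof}

\subsection{The complete step}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Lemmas~\ref{lem:newton} and~\ref{lem:cycle} apply. The cycle starts from zero, so
\[
 w+z=u_k+q+r,\qquad r=-E_k\hat z\in W .
\]
With $\Gamma=G_k(\Mcal v)^{1/2}$, these lemmas and Lemma~\ref{lem:pinned} give
\begin{equation}\label{eq:r}
 [r]+H[\nabla r]\lesssim\eps^{1/2}[v-u_k],\qquad
 H^{-1}\|r\|_{\Lambda_{4H}}+\|\nabla r\|\lesssim\eps^{1/2}\Gamma .
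\end{equation}
Let $\tilde e=\Pi_k(w+z)-u_k$. Then $|\tilde e|\le|q+r|$ at all nodes.
Lemma~\ref{lem:smooth}(a), \eqref{eq:n1}, and~\eqref{eq:r} yield the first claim:
\[
 [v^+-u_k]\lesssim[\tilde e]\lesssim[q]+[r]\lesssim\eps^{1/2}[v-u_k].
\]

By~\eqref{eq:n1}, \eqref{eq:r}, and Proposition~\ref{prop:apriori},
Lemma~\ref{lem:active}(a) applies to $w+z$ if $m$ is large. Hence $\tilde e=q+r$ at all
nodes outside $\Lambda_s$. Consider
\[
 y=u_k+I(\zeta_H\tilde e)=u_k+I(\zeta_Hq)+I(\zeta_Hr).
\]
At each node $y$ is a convex combination of $u_k$ and $u_k+\tilde e$, so $y\in K_k$.
Moreover $y=u_k$ on $\Acal^*$. By~\eqref{eq:n2}, \eqref{eq:r}, and~\eqref{eq:cut},
\begin{gather*}
 G_k(y)=\tfrac12\|\nabla(y-u_k)\|^2\lesssim\eps\,\Gamma^2,\\
 \|u_k+\tilde e-y\|\lesssim\|q+r\|_{\Lambda_{4H}}\lesssim\eps^{1/2}H\Gamma .
\end{gather*}
Lemma~\ref{lem:smooth}(c), applied to the post-smoothing, gives
$G_k(v^+)\lesssim\eps\,\Gamma^2$.
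\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The linear solver enters only through~\eqref{eq:r}. The convergence statements of
Theorem~\ref{thm:main} therefore also hold if~\eqref{eq:newton} is solved exactly.
\end{remark}

\section{A degenerate problem}\label{sec:degenerate}

Regularity cannot be replaced by smoothness of the data. Let $\Omega=(-1,1)^2$. On level
$k$ take the square grid of spacing $h=2^{-k}$, with all squares cut along parallel
diagonals.

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1)$ there are polynomials $f$ and $\psi$, a constant $c>0$, and
infinitely many levels $k$ with the following property. Start from $\Pi_ku_{k-1}$, and
apply any finite sequence of
\begin{enumerate}
\item sweeps, with any $\sigma\ge1$ and any order of the nodes, and
\item corrections that stay in $K_k$ and do not change the values at active nodes.
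\end{enumerate}
If there are at most $h^{-\gamma}$ sweeps and all iterates are bounded in modulus by
$h^{-3}$, then the final iterate $v$ satisfies $G_k(v)\ge ch^{10}$.
\end{theorem}

The initial energies are bounded. By the inverse inequality, the bound $h^{-3}$ holds
for large $k$ as long as the energies stay $O(h^{-2})$. This is true for the method of
Chapter~\ref{sec:method}, and for the original method of~\cite{GK,GS} with any linear
solver and any line search. For a fixed number of sweeps per step, the theorem thus
excludes every estimate $G_k(u_k^\nu)\le C\theta^\nu$ with $C$ and $\theta<1$
independent of $k$.

\begin{proof}
Choose an integer $j$ with $\beta:=2/(2j-1)<1-\gamma$, and set
\[
 u=(1-x_1^2)(1-x_2^2),\qquad f=-\Delta u=4-2|x|^2,\qquad\psi=u-|x|^{2j}.
\]
Then $u$ solves the obstacle problem, and $\Lambda=\{0\}$. Let $\Delta_h$ be the
five-point Laplacian. We have $\Delta_hu=\Delta u$. By the symmetry of $\varphi_p$ we
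also have $(f,\varphi_p)=h^2(f(p)-c_0h^2)$ with an absolute constant $c_0>0$. Hence
\begin{equation}\label{eq:five}
 h^{-2}\big(a(v,\varphi_p)-(f,\varphi_p)\big)=-\Delta_h(v-u)(p)+c_0h^2
 \ge-\Delta_h(v-\psi)(p)+c_0h^2
\end{equation}
for all $v\in S_k$, where the inequality uses the convexity of $|x|^{2j}$.

\emph{The discrete contact sets.} Let $r_k$ be the least distance from the origin of a
node at which $u_k>\psi$. By~\eqref{eq:five}, the grid function $e=u_k-u$ satisfies
$\Delta_he\le c_0h^2$, with equality at inactive nodes. The maximum principle for
$\Delta_h$ gives $e\ge-Ch^2$. So all nodes with $|p|^{2j}>Ch^2$ are inactive, and
$r_k\to0$.

For a node $p$, let $t_p$ be the tangent plane of the concave function $-|x|^{2j}$ at
$p$, and let
\[
 \bar e(x)=t_p(x)+\tfrac14c_0h^2|x-p|^2 .
\]
Then $\Delta_h\bar e=c_0h^2$ and $\bar e\ge\psi-u$. If $|p|\le c_1h^\beta$ with $c_1$
small, then also $\bar e\ge0$ on $\partial\Omega$. Nodes with $e>\bar e$ are inactive,
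so $\Delta_h(e-\bar e)=0$ there, and the maximum principle shows that there are none. As
$\bar e(p)=(\psi-u)(p)$, the node $p$ is active. Thus $r_k\ge c_12^{-k\beta}$. Since
$r_k=\sum_{i>k}(r_{i-1}-r_i)$, there is a $c_2>0$ such that
\begin{equation}\label{eq:gapradius}
 r_{k-1}-r_k\ge c_2h^\beta\qquad\text{for infinitely many }k .
\end{equation}
Let $k$ be such a level, and large. The obstacle is concave near the origin, so all nodes
with $|p|<r_{k-1}-2h$ are active for $\Pi_ku_{k-1}$.

\emph{The effect of a sweep.} Suppose that all nodes with $|p|<r$ are active before a
sweep, and let $g$ denote the iterate minus $\psi$. By~\eqref{eq:five}, the new value of
$g$ at such a node is at most $\frac14\max\{0,\Sigma-c_0h^4\}$, where $\Sigma$ is the
sum of the current values at the four neighbors. Suppose that a node $p_0$ with
$|p_0|<r-(n+1)h$ is released. Then a neighbor $p_1$, visited earlier, has
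$g(p_1)\ge c_0h^4/4$. When $p_1$ was visited, the value at $p_0$ was still zero. So a
neighbor $p_2$ of $p_1$, visited earlier still, has $g(p_2)\ge\frac43g(p_1)$. Continuing,
we find
\[
 g(p_n)\ge(4/3)^{n-1}c_0h^4/4 .
\]
Since $g=O(h^{-3})$, this forces $n=O(\log(1/h))$. A sweep therefore shrinks the active
disk by at most $O(h\log(1/h))$, and corrections do not shrink it at all.

\emph{Conclusion.} We have $h^{1-\gamma}\log(1/h)=o(h^\beta)$.
By~\eqref{eq:gapradius}, all nodes with $|p|\le r_k+h$ are still active for $v$. Let $p$
be a node with $|p|=r_k$ that is inactive for $u_k$. By~\eqref{eq:five},
$\Delta_h(u_k-\psi)(p)\ge c_0h^2$. So at some neighbor of $p$ we have
$u_k-v=u_k-\psi\ge c_0h^4/4$. Hence $\|u_k-v\|\gtrsim h^5$, and Friedrichs' inequality
gives $G_k(v)\gtrsim h^{10}$.
\end{proof}

\appendix

\section{Duality outside the contact set}

Here we prove Lemma~\ref{lem:dual}. Let $D=\Omega\setminus\Lambda$ and
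$V=H^2(D)\cap H_0^1(D)$. All Laplacians are taken in $D$. The boundary of $D$ consists of
the boundary of a convex set and, disjoint from it, a $C^2$ hypersurface. Therefore
$\Delta:V\to L^2(D)$ is an isomorphism~\cite[Chapters~2 and~3]{Gr}. For $z\in V$ define
$Qz=I(\zeta_sz)$.

\begin{lemma}
For all $z\in V$,
\begin{equation}\label{eq:Q}
 \|\nabla(z-Qz)\|^2+s^{-2}\|z-Qz\|^2
 \lesssim h^2\|\Delta z\|^2+s\|\nabla z\|\,\|\Delta z\| ,
\end{equation}
and
\begin{equation}\label{eq:barrier}
 \int_D\ell^{-3/2}|z|\lesssim\int_D\ell^{1/2}|\Delta z| .
\end{equation}
\end{lemma}

\begin{proof}
We first note that
\[
 \Sigma:=\|\nabla z\|_{\Lambda_{3s}}^2+s^{-2}\|z\|^2_{\Lambda_{3s}}
 \lesssim s\|\nabla z\|\,\|\Delta z\| .
\]
For small $s$, integration along the normals of $\partial\Lambda$ bounds the second term
by the first. The first is bounded by integrating the trace inequality
$\int_{\{\delta=t\}}|\nabla z|^2\lesssim\|\nabla z\|\,\|z\|_{H^2(D)}$ over $0<t<3s$. For
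$s\gtrsim1$ the bound follows from $\|z\|\lesssim\|\nabla z\|\lesssim\|\Delta z\|$. Now
split $z-Qz$ into $(1-\zeta_s)z$ and $\zeta_sz-I(\zeta_sz)$. The first part contributes
$O(\Sigma)$ to~\eqref{eq:Q}. The second contributes at most a multiple of
$h^2\|D^2(\zeta_sz)\|^2\lesssim h^2\|\Delta z\|^2+\Sigma$.

For~\eqref{eq:barrier}, choose $\tilde\delta\in C^2(\overline D)$ with
$\tilde\delta\simeq\delta$ in $D$ and $\tilde\delta=\delta$ near $\partial\Lambda$. The
function $\Phi=(H+\tilde\delta)^{1/2}$ satisfies
\[
 -\Delta\Phi=\tfrac14|\nabla\tilde\delta|^2(H+\tilde\delta)^{-3/2}
 -\tfrac12(H+\tilde\delta)^{-1/2}\Delta\tilde\delta\ \ge\ \tfrac18\ell^{-3/2}-C .
\]
Indeed, the first term dominates where $\ell$ is small, and all terms are bounded
elsewhere. The solution $\Phi_0\in V$ of $-\Delta\Phi_0=1$ is bounded, and Lipschitz
near $\partial\Lambda$, so $0\le\Phi_0\lesssim\delta\lesssim\ell^{1/2}$. Let $\Psi\in V$
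solve $-\Delta\Psi=\ell^{-3/2}$. The maximum principle gives
$0\le\Psi\le8(\Phi+C\Phi_0)\lesssim\ell^{1/2}$. Since the Green function of $D$ is
symmetric and nonnegative, $\int_D\ell^{-3/2}|z|\le\int_D\Psi|\Delta z|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $q_0=\min\{1,\delta/s\}\,q\in H_0^1(D)$. Then
\[
 |q-q_0|\le|q|1_{\Lambda_s},\qquad|\nabla q_0|\le|\nabla q|+s^{-1}|q|1_{\Lambda_s}.
\]
As $s\le\eps^{1/2}H$, it suffices to bound $q_0$ in terms of $\nabla q_0$. For $z\in V$,
the function $Qz$ vanishes at all nodes in $\Lambda_{2s}$, and $q_0=q$ on its support.
Hence $a(q_0,Qz)=0$, and
\begin{equation}\label{eq:galerkin}
 (q_0,-\Delta z)=a(q_0,z-Qz)\qquad\forall z\in V .
\end{equation}

(b) Let $z\in V$ solve $z-H^2\Delta z=q_0$, and set
$X^2=\|\nabla z\|^2+H^2\|\Delta z\|^2$. The right-hand side of~\eqref{eq:Q} is
$\lesssim\eps X^2$. By~\eqref{eq:galerkin},
\[
 X^2=(q_0,-\Delta z)\lesssim\eps^{1/2}X\|\nabla q_0\| .
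\]
Since $\|q_0-z\|\le HX$, the function $\bar q=Qz$ has the required properties.

(a) Fix $x_0$, and let $g$ be supported in $B_{x_0}\cap D$ with $\|g\|=1$. Let $z\in V$
solve $-\Delta z=g$. We claim that for all $x$, with $\ell=\ell(x)$,
\begin{equation}\label{eq:localQ}
 \|\nabla(z-Qz)\|_{B_x}\lesssim\eps^{1/2}H
 \big(\|g\|_{4B_x}+\ell^{-2-d/2}\|z\|_{L^1(4B_x)}\big).
\end{equation}
Let $\vartheta$ be a smooth cutoff function at scale $\ell$ that equals $1$ on
$\frac32B_x$ and is supported in $2B_x$. On $B_x$ we have
$z-Qz=\vartheta z-Q(\vartheta z)$. Caccioppoli's inequality gives
\[
 \ell^{-1}\|\nabla(\vartheta z)\|+\|\Delta(\vartheta z)\|
 \lesssim\|g\|_{3B_x}+\ell^{-2}\|z\|_{3B_x}=:Y .
\]
If $2B_x$ meets $\Lambda_{3s}$, then $\ell\lesssim H$, and~\eqref{eq:Q} bounds the
left-hand side of~\eqref{eq:localQ} by a multiple of $(sH)^{1/2}Y=\eps^{1/2}HY$.
Otherwise $Q(\vartheta z)=I(\vartheta z)$, and we get the better bound $hY$. The
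extension of $|z|$ by zero satisfies $-\Delta|z|\le|g|$ in $\R^d$. Subtracting the
Dirichlet potential of $|g|$ on $4B_x$ leaves a subharmonic function, and the mean value
inequality gives
\[
 \|z\|_{3B_x}\lesssim\ell^2\|g\|_{4B_x}+\ell^{-d/2}\|z\|_{L^1(4B_x)} .
\]
This proves~\eqref{eq:localQ}.

Now~\eqref{eq:galerkin}, \eqref{eq:fubini}, and~\eqref{eq:localQ} yield
\begin{align*}
 |(q_0,g)|&\lesssim[\nabla q_0]\int_{\R^d}\ell^{-d}\kappa\,\|\nabla(z-Qz)\|_{B_x}\,dx\\
 &\lesssim\eps^{1/2}H[\nabla q_0]
 \Big(\int_{\R^d}\ell^{-d}\kappa\,\|g\|_{4B_x}\,dx+H^{-1/2}\int_D\ell^{-3/2}|z|\Big).
\end{align*}
In the first integral only points with $|x-x_0|\lesssim\ell(x_0)\simeq\ell(x)$
contribute, so it is $\lesssim\kappa(x_0)$. By~\eqref{eq:barrier}, the second term is
$\lesssim H^{-1/2}\ell(x_0)^{1/2}\|g\|_{L^1}\lesssim\kappa(x_0)$. Taking the supremum
over $g$ and $x_0$ gives $[q_0]\lesssim\eps^{1/2}H[\nabla q_0]$.
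\end{proof}

\end{document}
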